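# Min-Cost Flow in $O(\sqrt m)$ Capacity Rounding Iterations, with a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A capacity rounding algorithm finds a minimum-cost flow in a network with $m$ edges by solving a sequence of problems with the true costs and rounded capacities. The algorithm of Galil and Tardos solves up to $2m$ such problems. Each has $O(m\log m)$ ones in the binary representations of its capacities, and so takes that many shortest path computations.

We ask how few problems of this size suffice for an algorithm that sees the costs only through their solutions. We show that $O(\sqrt m)$ suffice, and that on sparse graphs $\Omega(\sqrt m/\log m)$ are necessary. More generally, for $r\le c\sqrt m$ problems the least possible total number of ones is $m^2/r$, up to logarithmic factors. If the rounded capacities must also be short integers, as in earlier algorithms, then almost $m$ problems are necessary.

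Choosing the $O(\sqrt m)$ problems takes polynomial time when the capacities are integers of $O(m\log m)$ bits, and time $m^{O(\sqrt m)}$ in general. A strongly polynomial version uses $O(m^{2/3})$ problems. For this version we reduce the length of the numbers produced by the Frank–Tardos preprocessing from cubic to quadratic in the dimension.

## 1. Introduction

Let $G=(V,E)$ be a connected directed graph with $n$ vertices and $m$ edges, parallel edges allowed. An edge $e$ has a real cost $d(e)$ and capacities $f(e)\le g(e)$, where $f(e)=-\infty$ and $g(e)=+\infty$ are permitted. The problem $P(f,g,d)$ asks for a circulation $x$ with $f\le x\le g$ that minimizes $dx$. We assume that the input has an optimal circulation. Each finite capacity defines a *constraint*, whose *slack* at $x$ is its distance from $x(e)$.

The strongly polynomial algorithms of Fujishige [F] and of Galil and Tardos [GT], which descend from that of Tardos [T], work in *iterations*. An iteration moves the origin, rounds the capacities, solves the rounded problem, and deletes the constraints that have large slack. The rounded problem is solved by the scaling method of Edmonds and Karp [EK], in which a *step* is one shortest path computation with nonnegative lengths.

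Galil and Tardos recall that Dinic cut the number of iterations for maximum flow from $m$ to $n$, and that Hopcroft and Karp cut it from $n$ to $O(\sqrt n)$ for matching. They report that they could not do the same, because an iteration might delete only one constraint. They reduced the total number of steps instead, to $O(n^2\log n)$, and Orlin [O] reduced it further to $O(m\log n)$. The later versions of the framework that we know, such as [DNV], still guarantee only one deleted constraint or contracted edge at a time. For polynomially bounded integer data the problem can now be solved in nearly linear expected time [W], but that bound depends on the lengths of the numbers.

We return to the number of iterations, starting from a result in the appendix of [GT]. Call the number of ones in the binary representations of the finite capacities the *weight* of an integer problem. By [GT, Theorem 6.3], after one initial shortest path computation the number of steps is at most the weight, however long the numbers are. The rounded problems of [F] and [GT] have weight $O(m\log m)$. What is the best use of this allowance?

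The question needs a model, since an algorithm with access to the costs could do without rounded problems altogether. Extend $G$ to $G'$ by a vertex $o$ and *auxiliary* edges $ov$ and $vo$ for $v\in V$. They have capacities $0$ and $+\infty$ and a common cost greater than $\sum|d(e)|$.

A *rounding scheme* knows $G$, $f$ and $g$, but not the costs. In an iteration it submits any integer or infinite capacities on $G'$. A solver returns the signs of the reduced costs under an optimal potential, or reports that none exists. From the signs the scheme can find an optimal circulation of the submitted problem by a maximum flow computation. At the end it must output an optimal circulation of $P(f,g,d)$, whichever correct answers the solver gave. The algorithms of [F] and [GT] have this form, apart from details of the extension $G'$.

Our results for iterations of weight $O(m\log m)$ are as follows.

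| Scheme | Iterations | Theorem |
|---|---|---|
| no limit on the scheme's own time | $O(\sqrt m)$ | 5.2(a) |
| strongly polynomial | $O(m^{2/3})$ | 5.2(b) |
| polynomial, for integer input capacities of $O(m\log m)$ bits | $O(\sqrt m)$ | 5.3 |
| any scheme, on sparse graphs | $\Omega(\sqrt m/\log m)$ | 6.5 |
| any scheme submitting $B$-bit integers, on sparse graphs | $\Omega(m/(B+\log m))$ | 6.2 |

In [GT] we have $B=O(\log^2 n)$, so the last line shows that the obstacle met there is real. The first three lines avoid it by giving a few capacities many digits. We do not improve Orlin's running time. Indeed, Theorem 6.5 shows that few iterations force a larger total weight.

The algorithm takes its origin and its measure of progress from Orlin's contraction method. It shortens the largest capacities in a way that preserves the signs of their small integer combinations, an idea of Frank and Tardos [FT]. For $h$ numbers their algorithm gives $O(h^3)$ bits each. We obtain $O(h^2)$, a bound for which we know no earlier polynomial algorithm. The lower bounds use a variant of Zadeh's network [Z]. With it we build an instance whose optimum evaluates a chain of functions stored alternately in the capacities and in the costs.

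Section 2 collects the tools. Section 3 gives the algorithm, Section 4 its validity, and Section 5 its complexity. Section 6 proves the lower bounds, and the Appendix proves the improved Frank–Tardos bound.

## 2. Preliminaries

Logarithms are to base 2. Let $m'=m+2n=O(m)$ be the number of edges of $G'$. A problem on $G'$ is always feasible if its auxiliary edges have infinite upper capacities. If a problem on $G$ is feasible, then the optimal circulations of its extension vanish on the auxiliary edges, because of their cost.

For a potential $p$ put $d_p(uv)=d(uv)+p(u)-p(v)$. We call $p$ *optimal* if some feasible circulation satisfies

$$(*)\qquad d_p(e)>0\Rightarrow x(e)=f(e),\qquad d_p(e)<0\Rightarrow x(e)=g(e).$$

The optimal circulations are then exactly the feasible ones satisfying $(*)$. The optimal potentials are unchanged if we subtract a circulation from the capacities or multiply them by a positive number.

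Two problems on $G'$ are *alike* if they have the same costs and the same infinite capacities.

**Lemma 2.1** [CGST, Theorem 5]. Let two feasible problems be alike, with corresponding finite capacities differing by at most 1. For every optimal circulation $x$ of one, the other has an optimal circulation $x'$ with $\|x-x'\|_\infty\le m'$.

**Lemma 2.2** [GT, Lemma 2.4]. Deleting constraints that all have positive slack at one optimal circulation preserves the set of optimal potentials.

The next lemma compares problems whose capacities may be far apart.

**Lemma 2.3.** Let two problems be alike, with vectors $c$ and $c'$ of finite capacities, and let $K\ge0$ be an integer. Suppose that $zc+j$ and $zc'+j$ have the same sign for every $\{0,\pm1\}$ vector $z$ and every integer $|j|\le m'K$. Then the problems have the same optimal potentials. If one has an optimal circulation with slack at least $K$ on a set $S$ of constraints, so does the other.

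**Proof.** Fix $p$ and $S$, and ask whether a feasible circulation satisfies $(*)$ and has slack at least $K$ on $S$. These requirements bound $x(e)$ from below by some of $f(e),f(e)+K,g(e)$, and from above by some of $g(e),g(e)-K,f(e)$. The signs in the hypothesis decide which bounds are strongest and whether they are consistent.

By Hoffman's circulation theorem [FF], consistent bounds admit a circulation exactly when, on every cut, the entering lower bounds sum to at most the leaving upper bounds. These inequalities are decided by the same signs. So the answer is the same for both problems. Taking $S=\emptyset$ gives the first assertion. ∎

**Lemma 2.4.** Let $w\in\mathbb R^h$, and let $R\ge2$ be an integer. There is an integer vector $v$ such that $vz$ and $wz$ have the same sign for all integer $z$ with $\|z\|_2\le R$. Moreover:

(a) such a $v$ with $O(h\log R)$ bits per entry can be found in $R^{O(h)}$ operations;

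(b) for rational $w$, such a $v$ with $O(h^2+h\log R)$ bits per entry can be found by a strongly polynomial algorithm, in $(h+\log R)^{O(1)}$ operations.

**Proof.** Part (a) is standard. For each $z$ impose $vz\ge1$, $vz=0$ or $vz\le-1$, according to the sign of $wz$. A multiple of $w$ satisfies this system. The system has rank $h$, so it has a vertex, which can be found in time polynomial in its size. By Cramer's rule and Hadamard's inequality, clearing denominators gives entries of absolute value at most $(R+1)^h$. Part (b) is proved in the Appendix. ∎

## 3. The algorithm

The algorithm has a positive integer parameter $q$. Put
$$K=2m'+1,\qquad U=m'K,\qquad R=3m'U.$$
The *current problem* is $P(f,g,d)$ on $G'$ without the constraints deleted so far. An edge of $E$ is *two-sided* if it has two constraints and *free* if it has none. *Components* are those of the graph on $V$ formed by the free edges.

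**Step 1** (choosing the origin).

- On every edge of $E$ that is not free, let $x_0(e)$ be its lower capacity if that is finite, and its upper capacity otherwise.
- Using free edges, move the imbalance of each component to one of its vertices.
- Cancel this imbalance by a nonpositive value on one auxiliary edge at that vertex. Put $x_0=0$ on the other auxiliary edges. Now $x_0$ is a circulation on $G'$.
- Subtract $x_0$ from the capacities, obtaining the *translated problem*.

All finite capacities of the translated problem are nonnegative. A positive one is either the upper capacity of a two-sided edge, or the lower capacity of an auxiliary edge. There is at most one of the latter kind per component, and we call it the component's *demand*. Let $w_1\ge w_2\ge\cdots$ be the positive finite capacities. If there are at most $q$ of them, go to Step 4.

**Step 2** (defining the rounded problem).

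- Put $\epsilon=w_q/U$.
- Apply Lemma 2.4 to $(w_1/\epsilon,\dots,w_q/\epsilon,1)$, obtaining $(v_1,\dots,v_q,v_0)$. Note that $v_0>0$.
- Replace $w_i$ by $\lfloor v_i/v_0\rfloor$ for $i\le q$, and by $\lfloor w_i/\epsilon\rfloor$ for $i>q$.

**Step 3** (deleting constraints).

- Submit the rounded problem and find an optimal circulation $\bar x$ for it.
- Delete from the current problem every constraint whose rounded version has slack at least $K$ at $\bar x$. Go to Step 1.

**Step 4** (the last iteration).

- Replace the positive finite capacities, if any, by the vector that Lemma 2.4 gives for them. Submit this problem.
- Output a feasible circulation of the original problem on $G$ that satisfies $(*)$ for the returned signs.

## 4. Validity

**Lemma 4.1.** Step 3 preserves the set of optimal potentials and deletes no constraint of an auxiliary edge.

**Proof.** Consider four problems, all feasible and alike.

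- $P_0$ is the translated problem divided by $\epsilon$.
- $P_1$ is $P_0$ with $w_i/\epsilon$ rounded down for $i>q$.
- $P_2$ is $P_1$ with $w_i/\epsilon$ replaced by $v_i/v_0$ for $i\le q$.
- $P_3$ is $P_2$ rounded down, that is, the submitted problem.

In $P_1$ the capacities with $i>q$ are integers at most $U$. Hence every expression $zc+j$ of Lemma 2.3 equals $\sum_{i\le q}z_iw_i/\epsilon+j'$ for an integer $|j'|\le2m'U$. The vector $(z_1,\dots,z_q,j')$ has length at most $R$. So $P_1$ and $P_2$ satisfy the hypothesis of Lemma 2.3, for $K$ and for every smaller value.

Let $S$ be the set of deleted constraints. It has slack at least $2m'+1$ at an optimum of $P_3$. By Lemma 2.1 it has slack at least $m'+1$ at an optimum of $P_2$. By Lemma 2.3 the same holds for $P_1$. By Lemma 2.1 again, it has positive slack at an optimum of $P_0$, and so at an optimum of the current problem.

That optimum vanishes on the auxiliary edges, so $S$ contains none of their constraints. Lemma 2.2 completes the proof. ∎

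**Theorem 4.2.** *Step 4 outputs an optimal circulation of $P(f,g,d)$.*

**Proof.** By Lemma 2.3 with $K=0$, the last submitted problem has the same optimal potentials as the current problem. By Lemma 4.1 these are the optimal potentials of the original problem on $G'$. Thus the circulation required in Step 4 exists and is optimal. ∎

## 5. Iterations, weight and running time

Let $\mu$ be the number of two-sided edges plus the number of components. Then $1\le\mu\le m+n$.

**Lemma 5.1.** Each execution of Step 3 decreases $\mu$ by at least $q/3$.

**Proof.** Suppose that $a$ two-sided edges lose a constraint and that the number of components falls by $b$. Then $\mu$ falls by $a+b$, and at most $2b$ components take part in merges.

For $i\le q$ we have $w_i/\epsilon-U\ge0$. Hence $v_i-Uv_0\ge0$, and the rounded capacity is at least $U$.

*Case 1: $w_i$ belongs to a two-sided edge.* Its two slacks sum to at least $U\ge2K$, so the edge loses a constraint. This case covers at most $a$ indices.

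*Case 2: $w_i$ is the demand of a component $C$.* Every auxiliary edge has slack less than $K$, by Lemma 4.1. So the net flow of $\bar x$ on the edges of $E$ with exactly one end in $C$ has absolute value at least $U-2nK=mK$. One such edge has $|\bar x(e)|\ge K$. It is not free, so it has a capacity equal to zero, and that constraint is deleted. Either $e$ was two-sided, or it becomes free and $C$ is merged. This case covers at most $2a+2b$ indices.

Thus $q\le3a+2b\le3(a+b)$. ∎

**Theorem 5.2.** *Let $1\le r\le m$.*

(a) *For real capacities there is a rounding scheme with at most $r$ iterations, each of weight $O((m^2/r^2+m)\log m)$. It uses $m^{O(m/r)}$ operations.*

(b) *For rational capacities there is a strongly polynomial rounding scheme with at most $r$ iterations, each of weight $O(m^3/r^3+m\log m)$.*

**Proof.** Take $q=\lceil3(m+n)/r\rceil$. By Lemma 5.1, Step 3 is executed fewer than $r$ times.

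The capacities with $i>q$ have $O(\log m)$ digits each. The others have $O(q\log m)$ digits each under Lemma 2.4(a), and $O(q^2+q\log m)$ under Lemma 2.4(b). Since $q^2\log m=O(q^3+m\log m)$, the weights are as stated.

Each origin is computed from input capacities by additions and subtractions, so the numbers stay of polynomial size. The values $\lfloor w_i/\epsilon\rfloor\le U$ are found by binary search. The remaining work consists of Lemma 2.4, sorting, maximum flow computations, and arithmetic on integers of $m^{O(1)}$ bits. ∎

Taking $r=\lceil\sqrt m\,\rceil$ in (a) and $r=\lceil m^{2/3}\rceil$ in (b) gives weight $O(m\log m)$. When the input numbers are not too long, Lemma 2.4 is not needed.

**Theorem 5.3.** *Let $1\le r\le m$. For integer capacities of $O(m\log m)$ bits there is a polynomial-time rounding scheme with $O(r)$ iterations, each of weight $O((m^2/r^2+m)\log m)$.*

**Proof.** Keep $q$ and the choice of origin, and put
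$$\epsilon=\max\{w_q/U,\ w_1/(2Um^q)\},$$
where missing $w_i$ count as zero. If $\epsilon\le1$, submit the translated problem itself, which is integral, and finish as in Step 4. Otherwise replace every $w_i$ by $\lfloor w_i/\epsilon\rfloor$ and perform Step 3. In both cases the weight is $O((q^2+m)\log m)$. Lemma 4.1 now follows from one use of Lemma 2.1.

After Step 3, the circulation $x_0+\epsilon\bar x$ is within $(K+1)\epsilon$ of every surviving finite capacity, including those of the auxiliary edges. Its net flow across the cut around any new component is zero. So every new demand, and $g(e)-f(e)$ for every surviving two-sided edge, is at most $m'(K+1)\epsilon\le2U\epsilon$.

If $\epsilon=w_q/U$, then the proof of Lemma 5.1 applies and $w_1$ at most doubles. This happens fewer than $r$ times. Otherwise $w_1$ falls by a factor of at least $m^q$. Initially $\log w_1=O(m\log m)$, and the scheme finishes once $w_1\le1$. So the second case occurs $O(m/q+r)=O(r)$ times. ∎

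## 6. Lower bounds

In this section a scheme may be randomized. It must obey its bounds on every run and succeed with probability at least $1/2$ on every instance. We call an edge *loose* if its flow is at distance at least 1 from both capacities.

The following network is a variant of those in [Z] and [DS].

**Lemma 6.1.** For every $k\ge1$ there is a network $Z_k$ with terminals $\alpha,\beta$ and $\Theta(k)$ vertices and edges that has the following property. For every odd integer $\lambda$ with $|\lambda|<2^k$, there are a feasible flow of value $\lambda$ from $\alpha$ to $\beta$ and a potential satisfying $(*)$, such that $p(\beta)-p(\alpha)=\lambda$. The loose edges connect all vertices, and the absolute flows sum to $O(2^k)$.

**Proof.** Capacities not mentioned are $0$ and $+\infty$. The network $Z_1$ has edges $\alpha\beta$ and $\beta\alpha$ of cost 1. To form $Z_{k+1}$, take $Z_k$ with terminals $\alpha',\beta'$ and add

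- edges $\alpha\alpha'$ and $\beta\alpha'$ of cost 0;
- edges $\beta'\alpha$ and $\beta'\beta$ of cost $2^k$;
- an edge $\alpha'\beta'$ of cost 0 with both capacities equal to $2^k$.

By symmetry let $\lambda>0$. Send $\lambda$ along $\alpha\alpha'$ and $\beta'\beta$, and $\lambda-2^k$ through $Z_k$. Put $p(\alpha)=p(\alpha')$ and $p(\beta)=p(\beta')+2^k$. The edges $\alpha\alpha'$ and $\beta'\beta$ are loose and have reduced cost zero. The two unused edges have reduced cost $\lambda>0$. The claims follow by induction. ∎

**Theorem 6.2.** *A rounding scheme that submits only finite capacities of absolute value at most $2^B$ (and infinite ones) needs $\Omega(m/(B+\log m))$ iterations on some graphs with $m=O(n)$.*

**Proof.** Add to $Z_k$ a free edge $e=\beta\alpha$ of cost $-c$, where $c$ is an unknown even integer with $|c|<2^k$. Use the same auxiliary cost for all $c$.

The least cost of sending $\lambda$ through $Z_k$ is convex in $\lambda$. Using the loose edges in Lemma 6.1, its slope on $[j-1,j+1]$ is $j$ for every odd $|j|<2^k$. So every optimal circulation has $x(e)=c$, and the scheme must distinguish $2^k-1$ cases.

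Fix the submitted capacities. Whenever there is an optimum, there is an integral one with entries of absolute value at most $m'2^B$. Choose one for each such $c$, and group the values of $c$ by $x(e)$. Within a group a single circulation is optimal for all $c$.

Interpolate linearly between optimal potentials for the two extreme values in the group. This gives optimal potentials for the whole group, with at most $2m'+1$ sign vectors. So a correct solver needs only $O(m^22^B)$ different answers per iteration, and the bound follows by counting. ∎

For the main lower bound we use the following functions. Put
$$\lambda_{2s}=\lambda,\qquad \lambda_i=|\lambda_{i+1}|-2^i\quad(i=2s-1,\dots,1),$$
where $s\ge8$ and $\lambda=2y+1$ is odd with $|\lambda|<2^{2s}$. Each $\lambda_i$ is odd and $|\lambda_i|<2^i$. Let $\gamma(y)\in\{0,1\}^s$ record which of $\lambda_1,\dots,\lambda_s$ are positive.

These signs are in bijection with the $2^s$ possible values of $|\lambda_{s+1}|$. That number is the distance from $\lambda+2^{s+1}$ to the nearest multiple of $2^{s+2}$. Hence $\gamma$ defines a two-to-one map from the residues modulo $2^{s+1}$ onto $\{0,1\}^s$. For integers $0\le a_0,\dots,a_s<2^{s+1}$ define
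$$F_a(x)=\gamma\Big(a_0+\sum_{j=1}^s a_jx_j\Big),\qquad x\in\{0,1\}^s.$$

We need one property of these functions.

$(**)$ For uniformly random $a$, the values of $F_a$ at points that are affinely independent over $GF(2)$ are independent and uniform.

Indeed, an integer matrix whose rows are independent modulo 2 is surjective modulo $2^{s+1}$.

A *chain* consists of $t$ pairs of such functions, each function given by its coefficients. In every pair, Alice holds the first function and Bob the second. The *value* of the chain is obtained by applying the $2t$ functions in order to the zero string.

**Lemma 6.3.** For all $s\ge8$ and $t\ge1$ there is a graph with $\Theta(ts)$ vertices and edges, of which $s$ edges are marked, with the following property. Alice's functions determine capacities and Bob's functions determine costs such that, in every optimal circulation, the flows on the marked edges spell the value of the chain. All finite data are integers of $O(ts)$ bits.

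**Proof.** We begin with a single vertex $0$ of potential zero. We maintain a feasible circulation and a potential satisfying $(*)$, together with a spanning tree of loose edges.

A *gate* adds vertices and edges, with potentials and feasible flows satisfying $(*)$. Flow is conserved at the new vertices, and loose new edges connect each new vertex to an old one. Let the integer $\Phi$ bound the sum of the absolute new flows, for all inputs. Multiply all old capacities and flows by $\Phi+1$, and cancel the imbalance at the old vertices along the old tree. Its edges stay loose. So the invariant is restored and no old potential changes. (Geometric capacities are used for a similar purpose in [GSS].)

We use three kinds of gates. Costs not mentioned are zero.

1. *Shift.* A free edge $uz$ of cost $c$ gives $p(z)=p(u)+c$. Here $\Phi=0$.

2. *Maximum and minimum.* Take edges $zu$ and $zv$ with capacities $0$ and $+\infty$, and an edge from $0$ to $z$ with both capacities 1. Put $p(z)=\max(p(u),p(v))$, and send the unit to a vertex attaining the maximum. Reversing the edges gives the minimum. Here $\Phi=2$.

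3. *Sum.* Let $\eta>0$, and let $p(u_j)$ have sign $\chi_j$ and absolute value at least $2^{2s}\eta$, for $1\le j\le s$. Take edges $zu_j$ with capacities $-a_j$ and $a_j$, and an edge from $z$ to $0$ with both capacities $b$. Join $0$ to $z$ by a copy of $Z_{2s}$ with costs multiplied by $\eta$. Suppose that $\lambda=b+\sum a_j\chi_j$ is odd and $|\lambda|<2^{2s}$. Send $\lambda$ through $Z_{2s}$ and $a_j\chi_j$ along $zu_j$. Lemma 6.1 gives $p(z)=\eta\lambda$. Since $|p(z)|<|p(u_j)|$, condition $(*)$ holds on $zu_j$. In our use $\Phi=2^{O(s)}$.

Represent a number $v$ by two vertices with potentials $v$ and $-v$. Put $\eta_i=2^{2s(2t-i)}$. After $i$ functions, bit $x_j$ of the current string is represented by a number of sign $\chi_j=2x_j-1$ and absolute value at least $\eta_i$. For $i=0$ this is arranged by shifts from vertex $0$.

To apply the $i$-th function $F_a$, put $\eta=\eta_i$ and $b=2a_0+1+\sum_{j\ge1}a_j$. Then
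$$\lambda=b+\sum_{j\ge1} a_j\chi_j=2\Big(a_0+\sum_{j\ge1} a_jx_j\Big)+1,\qquad b+\sum_{j\ge1} a_j<2^{2s}.$$

If the function is Alice's, a sum gate produces the potential $\eta\lambda$, and $a$ appears only in capacities. If it is Bob's, start from the potential $\pi_0=\eta b$ and compute
$$\pi_j=\max\big(\pi_{j-1}-\eta a_j,\ \min(\pi_{j-1}+\eta a_j,\ p(u_j))\big)=\pi_{j-1}+\eta a_j\chi_j .$$
Then $\pi_s=\eta\lambda$, and $a$ appears only in costs. In either case a second copy, with $-b$ and the opposite input vertices, produces $-\eta\lambda$.

From a representation of $\eta\lambda_{l+1}$, a maximum, a minimum and two shifts produce a representation of $\eta\lambda_l$. The numbers $\eta\lambda_1,\dots,\eta\lambda_s$ represent $F_a(x)$.

Finally, for each output bit add a marked edge with capacities 0 and 1, from vertex $0$ to the first vertex representing the bit. We treat it as a gate without new vertices. By $(*)$ its flow equals the bit in every optimal circulation.

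Each function adds $\Theta(s)$ vertices and edges, and multiplies the earlier capacities by $2^{O(s)}$. This gives the size bounds. ∎

The next proof follows the pointer chasing argument of Nisan and Wigderson [NW]. Fixing the parts of the input about which much has been revealed is an idea used in [GPW] and [MYZ]. A related entropy estimate for matrix–vector products appears in [LLMR].

**Lemma 6.4.** Let $s$ be a sufficiently large multiple of 8, and let $3\le t\le s/32$. Suppose that Alice and Bob exchange at most $t-2$ messages of total length at most $ts^2/1024$. Then an output determined by the messages equals the value of a uniformly random chain with probability $2^{-\Omega(s)}$.

**Proof.** We may assume that the protocol is deterministic. For random variables $X,Y$, write $\Pr[X\mid Y]$ for the conditional probability of the values actually taken, and put $\rho(X\mid Y)=\Pr[X\mid Y]/\Pr[X]$. Let $Q_i$ be the $i$-th pair of functions, and $Q_J$ the pairs with indices in $J$. Let $\Pi$ consist of the messages and all $2t$ strings computed along the chain.

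*Setting aside some pairs.* Put $D=s^2/256$. For the given input, choose $J$ maximizing $\log\Pr[\Pi\mid Q_J]-D|J|$. Except with probability $2^{-s}$, we have
$$\log\Pr[\Pi]\ge-ts^2/1024-3ts\ge-Dt/2.$$
Comparison with the empty set then gives $|J|\le t/2$. Comparison with $J\cup\{i\}$ and Bayes' rule give the event
$$\mathcal E_J:\qquad \rho(Q_i\mid\Pi,Q_J)\le2^D\quad\text{for all }i\notin J.$$
There are at most $2^{s/32}$ sets $J$. It therefore suffices to show that, for each fixed $J$ with $|J|\le t/2$, the probability that $\mathcal E_J$ holds and the output is correct is $O(t^22^{-s/16})$. We do not condition on $\mathcal E_J$.

Let $F_1,\dots,F_\ell$ be the functions outside $Q_J$. Their owners alternate, and $\ell\ge t$. Let $y_i$ be the output of $F_i$ in the chain. The input of $F_{i+1}$ is $\phi_i(y_i)$, where $\phi_i$ is a possibly empty composition of functions from $Q_J$. The value of the chain is $\phi_\ell(y_\ell)$.

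Add empty messages so that the messages are $M_1,\dots,M_{\ell-1}$, with $M_i$ sent by the owner of $F_{i+1}$. Define
$$\tau_0=Q_J,\qquad \sigma_i=(\tau_{i-1},M_i),\qquad \tau_i=(\sigma_i,y_i).$$
Each added item is determined by the earlier ones and by one player's input. So the two inputs are independent given any $\sigma_i$ or $\tau_i$. In particular, $y_i$ has the same distribution given $\sigma_i$ as given $\tau_{i-1}$, and it is independent of $F_{i+1}$ given $\sigma_i$.

*Two exceptional events.* Call $y_i$ *isolated* if at most $2^{s/4}$ strings share its image under $\phi_i$. The functions in $\phi_i$ are independent of $y_i$. By $(**)$, the expected number of strings sharing its image is at most $2t+1$. So all $y_i$ are isolated, except with probability $O(t^22^{-s/4})$.

Next let $Q_j$ be the pair containing $F_{i+1}$. Since $\sigma_i$ is determined by $(\Pi,Q_J)$, summing over the values of $Q_j$ shows that
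$$\mathbb E\big[\rho(F_{i+1}\mid\sigma_i)\,/\,\rho(Q_j\mid\Pi,Q_J)\big]\le1.$$
By Markov's inequality, outside an event of probability $O(t2^{-s})$, the event $\mathcal E_J$ implies
$$\rho(F_{i+1}\mid\sigma_i)\le2^{D+s}\le2^{s^2/128}\tag{1}$$
for every $i$.

*The next string stays unpredictable.* Call $y_i$ *light* if $\Pr[y_i\mid\tau_{i-1}]\le2^{-s/2}$. The string $y_1$ is uniform given $\tau_0$, so it is light. We claim that, with probability at most $2^{-s/16}$, the string $y_i$ is light and isolated, (1) holds for $i$, and $y_{i+1}$ is not light.

Condition on $\sigma_i$. Let $\nu(x)$ be the probability that $y_i$ is light and isolated and $\phi_i(y_i)=x$. Then $\nu(x)\le2^{-s/4}$. Let $H(x)$ be the set of values that $F_{i+1}(x)$ takes with probability more than $2^{-s/2}$. Then $|H(x)|\le2^{s/2}$. When the input of $F_{i+1}$ is $x$, its output fails to be light exactly if it lies in $H(x)$. Put
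$$\psi(F)=\sum\big(\nu(x):F(x)\in H(x)\big),\qquad \kappa=s/8.$$

For uniform $F$, expand $\mathbb E\,\psi(F)^\kappa$ as a sum over points $x_1,\dots,x_\kappa$. By $(**)$, each point outside the affine span of its predecessors contributes a factor of at most $2^{-s/2}$. That span has $\nu$-measure at most $2^{\kappa-1-s/4}$. Hence
$$\mathbb E\,\psi(F)^\kappa\le(2^{\kappa-1-s/4}+2^{-s/2})^\kappa\le2^{-\kappa s/8}.$$
On the functions satisfying (1), the conditional distribution of $F_{i+1}$ is at most $2^{s^2/128}$ times the uniform one. By independence and Hölder's inequality, the probability in the claim is at most
$$(2^{s^2/128-\kappa s/8})^{1/\kappa}=2^{-s/16}.$$

Summing over $i$, we find that outside an event of probability $O(t^22^{-s/16})$, the event $\mathcal E_J$ implies that $y_\ell$ is light and isolated. The output is determined by $\tau_{\ell-1}$. So the probability that $y_\ell$ is light and isolated and the output equals $\phi_\ell(y_\ell)$ is at most $2^{s/4}2^{-s/2}$. ∎

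**Theorem 6.5.** *There is a constant $c>0$ with the following property. For all large $m$ and $1\le r\le c\sqrt m$, a rounding scheme with at most $r$ iterations needs total weight $\Omega(m^2/(r\log m))$ on some sparse graph with at most $m$ edges. This holds even for integer data of $O(m)$ bits. In particular, a scheme of weight $O(m\log m)$ per iteration needs $\Omega(\sqrt m/\log m)$ iterations.*

**Proof.** We first show that a submitted problem of weight $N$ can be conveyed in $O(m+N\log m)$ bits, as far as its optimal potentials are concerned.

Suppose that no capacity has a one in positions $a,\dots,a+b-1$, where $2^b\ge2m'$. Every signed sum of capacities has the form $2^{a+b}X+Y$, where the integer $X$ comes from the higher digits and $|Y|<2^{a+b}$. Its sign is that of $X$, or that of $Y$ if $X=0$. So shortening every such run to length $\lceil\log 2m'\rceil$ preserves these signs. By Lemma 2.3 it preserves the optimal potentials.

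To describe the shortened problem, say which capacities are negative and which are infinite. Then list the ones in order of position, giving for each its capacity and its distance from the preceding one.

Now put $t=2r+3$. Let $s=\Theta(m/r)$ be the largest multiple of 8 for which the graph of Lemma 6.3 has at most $m$ edges. For small $c$ we have $t\le s/32$.

Alice runs the scheme and sends these descriptions. Bob acts as the solver and returns $O(m)$ bits each time. At the end Alice announces the flows on the marked edges. If the total weight is at most $N$, this protocol has at most $t-2$ messages and $O(rm+N\log m)$ bits. By Lemma 6.4 the number of bits is $\Omega(ts^2)=\Omega(m^2/r)$. For small $c$ the term $rm$ accounts for less than half of this, and the theorem follows. ∎

**Corollary 6.6.** Suppose that Alice holds the capacities, Bob holds the costs, and Alice must find an optimal circulation after at most $r$ messages, where $2\le r\le c\sqrt m$. In the worst case $\Omega(m^2/r)$ bits are necessary, even with randomization, and $O(m^2\log m/r)$ bits suffice deterministically.

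**Proof.** The lower bound follows from Lemmas 6.3 and 6.4 as above. For the upper bound use Theorem 5.2(a) with $\lfloor r/2\rfloor$ iterations. Its proof bounds the number of all digits submitted, zeros included. ∎

## 7. Appendix

We prove Lemma 2.4(b). Call an integer vector $z$ *short* if $\|z\|\le R$, where $\|\cdot\|$ is the Euclidean norm. We use two known algorithms.

Frank and Tardos [FT] find, in strongly polynomial time, an integer vector with $O(h^3+h^2\log(hR))$ bits per entry that gives every short $z$ the same sign as $w$. So we may assume that $w$ is a nonzero integer vector of this size. From here on, ordinary polynomial time suffices.

The LLL algorithm [LLL] reduces a lattice basis in polynomial time and does not increase the largest Gram–Schmidt length. In the reduced basis the Gram–Schmidt coefficients have absolute value at most $1/2$, and each Gram–Schmidt length is at most $\sqrt2$ times the next.

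We raise the precision one bit at a time and discard long basis vectors, as in the integer relation algorithm of [HJLS] and the gradual reduction of [HN]. We then remove from $w$ the scales at which nothing happens.

*The lattices.* Put $\Gamma=2^{h+2}R$. Let $\theta_0$ be the least power of 2 that is at least $R\|w\|$, and put $\theta_i=2^{-i}\theta_0$. Let $I$ be the first index with $\theta_I<1/(h\Gamma)$. It is polynomial in $h$ and $\log R$. Define norms by
$$\|z\|_i^2=\|z\|^2+(wz/\theta_i)^2.$$

Start from $L_0=\mathbb Z^h$ with the standard basis. To obtain $L_{i+1}$, reduce the basis of $L_i$ in the norm $\|\cdot\|_{i+1}$. Then discard the last basis vector for as long as its Gram–Schmidt length exceeds $2R$. Let $w^{(i)}$ be the Euclidean projection of $w$ onto the span of $L_i$.

Three facts follow.

(i) *$L_i$ contains every short $z$ with $|wz|\le\theta_i$.* Such a $z$ lies in $L_{i-1}$ by induction and has $\|z\|_i\le2R$. So its coefficient on each discarded vector is zero.

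(ii) *Every retained Gram–Schmidt length is at most $\Gamma/2$, and every discarded one is at most $\Gamma$.* The first bound holds initially. It holds later because the basis is reduced and its last length is at most $2R$. Passing to the next norm at most doubles each length, which gives the second bound.

(iii) *$w^{(I)}=0$.* Each basis vector $b$ of $L_I$ has $\|b\|_I\le h\Gamma$. So the integer $wb$ has absolute value less than 1.

Call an index $j\in\{1,\dots,I\}$ *idle* if $\|w^{(j)}\|\le\theta_j/(4IR)$.

**Lemma 7.1.** The number $A$ of indices that are not idle is $O(h^2+h\log R)$.

**Proof.** In the norm with parameter $\theta$, the squared determinant of $L_j$ is its squared Euclidean determinant times $1+\|w^{(j)}\|^2/\theta^2$. So halving $\theta_j$ never decreases the determinant. If $\|w^{(j)}\|\ge\theta_j$, it multiplies the determinant by at least $\sqrt{5/2}$.

Consider the current determinant times the product of all discarded lengths. It starts at 1 or more, and it is unchanged by reducing or discarding. By (ii) it ends at most $\Gamma^h$. Hence $\|w^{(j)}\|\ge\theta_j$ for only $O(h\log\Gamma)$ indices.

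The other indices that are not idle satisfy $\theta_j/(4IR)<\|w^{(j)}\|<\theta_j$. There are at most $h+1$ distinct lattices, and each accounts for $O(\log(IR))$ such indices. ∎

*Removing the idle scales.* Let $e(i)$ be the number of idle indices that are at most $i$, and put
$$\hat w=w+\sum_{j\text{ idle}}2^{e(j)-1}w^{(j)}.$$
The sequence $2^{e(i)}\theta_i$ is nonincreasing and lies between $2^{-A}\theta_0$ and $\theta_0$. It follows that $\|\hat w\|\le\theta_0$. By (iii), $\hat w$ is orthogonal to $L_I$. By (i), $L_I$ contains every short $z$ with $wz=0$.

Let $z$ be short with $wz\ne0$, and choose $i<I$ with $\theta_i/2<|wz|\le\theta_i$. By (i), $w^{(j)}z=wz$ for $j\le i$. Therefore
$$|\hat wz-2^{e(i)}wz|\le\sum_{j>i,\ j\text{ idle}}2^{e(j)}\frac{\theta_j}{4I}\le2^{e(i)}\frac{\theta_i}{4}.$$
So $\hat wz$ has the sign of $wz$, and $|\hat wz|\ge2^{-A}\theta_0/4$.

*Rounding.* Multiply $\hat w$ by $8hR2^A/\theta_0$. Its nonzero products with short vectors now have absolute value at least $2hR$. Round the entries to integers, and project the result onto the orthogonal complement of $L_I$. The total displacement is at most $h$, so all signs are preserved, including zeros.

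Finally multiply by the Euclidean Gram determinant of the basis of $L_I$, taken to be 1 if the basis is empty. This positive integer clears the denominators of the projection, and by (ii) it is at most $\Gamma^{2h}$. The resulting integer vector has $O(A+h\log\Gamma)=O(h^2+h\log R)$ bits per entry. All computations take polynomial time, which proves Lemma 2.4(b). ∎

## Conclusion

With $O(m\log m)$ ones per iteration, the worst-case number of iterations of the best rounding scheme lies between $\Omega(\sqrt m/\log m)$ and $O(\sqrt m)$. Rounding to short integers cannot come close to this.

Two questions remain. We do not know whether a strongly polynomial scheme can improve the exponent $2/3$. By Section 5, a version of Lemma 2.4(b) with nearly linear length would bring it to $1/2$. Also, our lower bounds use sparse graphs, and dense graphs may admit fewer iterations as a function of $m$.
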